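# Limits of sample set selection for sparse Legendre recovery with uniform sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tran and Webster proved that $m\gtrsim s^2\times\textit{log factors}$ uniform samples suffice to recover all $s$-sparse Legendre expansions by $\ell_1$ minimization. They also proposed to improve recovery by screening random sample sets with a test value. We determine how much screening can achieve in a fixed dimension $d$. Suppose that the $N$ indices form a cube of side at least $s^4$, and that $Cs\log^2(es)\log N\le m\le cs^2\log N$. We prove that the probability $P$ that $m$ uniform samples recover all $s$-sparse expansions satisfies
$$
cR\le-\log P\le CR\log^4\Big(e+\frac R{\log N}\Big),\qquad R=\frac{s^2\log^2N}{m}\,\log^{d-1}\Big(\frac{em}{s\log N}\Big).
$$
For $N$ polynomial in $s$ and $0<\beta<1$, the best selection rule therefore needs $\exp(s^{\beta+o(1)})$ candidate sets to work with $s^{2-\beta}$ samples. An explicit counting criterion attains this number.

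The test value achieves much less. At any fixed acceptance probability, an accepted set can be embedded in an unscreened sample with only $O(\log^{d-1}m)$ more points on average. If the test accepts a fraction $\exp(-s^\beta)$ of all sets and the cube has side at least $s^5$, then every accepted set fails to give uniform recovery until $m\ge s^{2+\beta-o(1)}$.

## 1. Introduction

Compressed sensing reconstructs a function with a sparse expansion from few point values [6]. For polynomial expansions, the number of values needed depends strongly on the distribution of the points.

Let $\varrho$ be the uniform probability measure on $\mathcal U=[-1,1]^d$, and let $L_j$, $j\in\mathbb N_0^d$, be the tensor Legendre polynomials, orthonormal in $L^2(\varrho)$. Fix an index set $\mathcal J$ of size $N\ge2$. For a sample set $Q=\{y_1,\dots,y_m\}$, define
$$
A=\big(m^{-1/2}L_j(y_i)\big)_{i\le m,\ j\in\mathcal J}.
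$$
A coefficient vector $\mathbf c$ is reconstructed by solving
$$
\min\|z\|_1\quad\text{subject to}\quad Az=A\mathbf c. \tag{1.1}
$$

With points drawn from the Chebyshev measure, a number of samples nearly linear in $s$ recovers all $s$-sparse vectors [12]. For points drawn from $\varrho$, Tran and Webster [13] used the envelope bound
$$
|L_j(y)|\le\Omega(y):=(4/\pi)^{d/2}\,U(y)^{-1/2},\qquad U(y):=\prod_{k=1}^d\sqrt{1-y_k^2}. \tag{1.2}
$$
They obtained a sufficient condition that does not involve the degrees. For $d=1$ it reads $m\gtrsim s^2\log^2s\,\log^2N$.

Their proof also suggested a way of choosing sample sets. For $0<\gamma_0<1$, they defined the *test value*
$$
T(Q)=\sum_{i=1}^mZ(y_i),\qquad Z(y)=\Omega(y)\exp\Big(-\frac{\sqrt{m/\gamma_0}}{2\,\Omega^2(y)}\Big), \tag{1.3}
$$
and called $Q$ *preferable* when $T(Q)$ is small. Drawing points is cheap compared with evaluating the function, so one can draw many sets and keep a preferable one. The experiments in [13] show better recovery for such sets.

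This raises two questions. How far can any selection among uniform sample sets lower the quadratic sample complexity? How much of that gain does the test value deliver?

In this paper, we answer the first question up to logarithmic factors and show that the test value delivers very little. Put
$$
\nu=s\log N,\qquad R=\frac{\nu^2}{m}\log^{d-1}\Big(\frac{em}{\nu}\Big),\qquad \Lambda=\log^2\Big(e+\frac R{\log N}\Big). \tag{1.4}
$$
Call $\mathcal J$ a *cube of side $n$* if $\mathcal J=j^0+\{0,\dots,n-1\}^d$ for some $j^0\in\mathbb N_0^d$. For cubes of side $n\ge s^4$ and $C\nu\log^2(es)\le m\le cs\nu$, we prove
$$
e^{-C\Lambda^2R}\le\mathbb P\big(\text{(1.1) recovers all $s$-sparse vectors}\big)\le e^{-cR}. \tag{1.5}
$$
Here $\Lambda\le C\log^2(es)$. Our results have the following consequences.

1. In the setting of (1.5), every selection rule needs at least $\frac12e^{cR}$ candidates to succeed with probability $1/2$. A bound of the same form holds if (1.1) is replaced by any $\ell_1$ instance optimal decoder. A criterion that asks for *extra* points near the boundary attains the left side of (1.5).
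2. In the same setting, the number of points that must be added to repair a typical uniform sample set lies between $cR$ and $C\Lambda^2R$.
3. At a fixed acceptance probability, screening by (1.3) is worth $O(\log^{d-1}m)$ additional samples for exact recovery, and hence $O(1)$ samples when $d=1$. This holds for every index set and every coefficient vector.
4. Severe screening by (1.3) is harmful on large cubes. Let $n\ge s^5$ be polynomial in $s$, and let the acceptance probability be $\exp(-s^\beta)$ with $0<\beta<1$. The best criterion lowers the exponent of $s$ from $2$ to $2-\beta$. The test value raises it to at least $2+\beta$.

The closest earlier lower bounds concern the full space of univariate polynomials of a given degree. Coppersmith and Rivlin [5] showed that a polynomial of degree $s$ that is bounded at $m$ equispaced points can be as large as $\exp(cs^2/m)$. This underlies the impossibility theorem of [11], which Adcock, Platte and Shadrin [1] extended to other node distributions. A quadratic sufficient condition for least squares with uniform random points appears in [4]. Haberstich, Nouy and Perrin [8] studied selection among many sample sets for weighted least squares, starting from an optimal sampling measure. We are not aware of earlier estimates of the probability in (1.5) below the quadratic threshold, or of bounds on the benefit of (1.3).

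The right side of (1.5) rests on a deterministic density condition in the spirit of Landau [9]. We construct Legendre wave packets that vanish exactly at all samples outside a given box. We then apply a packing argument of the kind used for Gelfand widths in [7].

For the left side, we apply a theorem of Brugiapaglia, Dirksen, Jung and Rauhut [2] on each dyadic level set of the envelope. The factor $\Lambda^2$ comes from that theorem. Burstein, Iosevich and Krause [3] recently removed a logarithm for flat orthogonal matrices, but we need the non-orthogonal setting of [2]. The third consequence is proved by a coupling built from two standard devices, rejection sampling and Doob's transform.

Section 2 collects the recovery notions and the distribution of the envelope. Section 3 treats arbitrary criteria, Section 4 treats the test value, and Section 5 contains concluding remarks.

Throughout, $Q_m$ denotes $m$ independent samples from $\varrho$, and $1\le s\le N$. Unless stated otherwise, the positive constants $c,C$ and those implicit in $\asymp$ depend only on $d$ and, where present, on $\varepsilon,\alpha,\delta$.

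## 2. Uniform recovery and the distribution of the envelope

Let $\sigma_s(z)_1$ be the $\ell_1$ error of the best $s$-term approximation of $z$.

**Definition 2.1.** Let $0<\varepsilon\le1/2$. A sample set is *$(s,\varepsilon)$-admissible* if $\sigma_s(v)_1>\varepsilon\|v\|_1$ for every nonzero $v\in\ker A$.

For $\varepsilon=1/2$ this is the null space property. It holds exactly when every $s$-sparse $\mathbf c$ is the unique solution of (1.1) [6, Chapter 4].

Smaller values of $\varepsilon$ cover other decoders. Suppose that a map $\Delta$ satisfies $\|\mathbf c-\Delta(A\mathbf c)\|_1\le C_0\,\sigma_s(\mathbf c)_1$ for all $\mathbf c$. Then $\Delta(0)=0$, so $\|v\|_1\le C_0\,\sigma_s(v)_1$ on $\ker A$. The sample set is therefore $(s,\varepsilon)$-admissible whenever $\varepsilon<1/C_0$.

Our positive result uses the property studied in [13].

**Definition 2.2.** For $\alpha>1$, let $\mathcal C(s;\alpha)$ consist of the vectors $z$ with $\|z_{S^c}\|_1\le\alpha\sqrt s\,\|z_S\|_2$ for some $S$ of size $s$. The matrix $A$ has the *restricted eigenvalue property* of order $s$ with parameters $(\alpha,\delta)$ if $\|Az\|_2^2\ge(1-\delta)\|z\|_2^2$ on $\mathcal C(s;\alpha)$.

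By the Cauchy–Schwarz inequality, $\|z\|_1\le(1+\alpha)\sqrt s\,\|z\|_2$ on this cone. The same inequality shows that a sample set is $(s,1/2)$-admissible if the cone meets $\ker A$ only at $0$.

Next we describe the distribution of $U$. Define
$$
G(u)=\varrho(U\le u),\qquad V_l=\{2^{-l-1}<U\le2^{-l}\},\qquad\varrho_l=\varrho(V_l)\quad(l\ge0).
$$
We call the sets $V_l$ *shells*.

**Lemma 2.3.**

(a) $G(u)\asymp u^2\log^{d-1}(e/u)$ for $0<u\le1$, and $uG'(u)\le CG(u)$ for $0<u\le1/2$.

(b) $\varrho_l\asymp4^{-l}(l+1)^{d-1}$, and $\int_{\{U\le2^{-l}\}}\Omega^2\,d\varrho\asymp2^l\varrho_l$.

(c) Let $m\ge2$, $\lambda_0=\frac12(\pi/4)^d\sqrt m$ and $0<v\le1/2$. Then
$$
m\,\mathbb E\big[e^{-\lambda_0(U-v)}\,\big|\,U>v\big]\le C\big(mG(v)+\log^{d-1}m\big).
$$

*Proof.* The variable $-\log\sqrt{1-y_k^2}$ has density $e^{-2x}\chi(x)$ on $(0,\infty)$, where $\chi(x)=(1-e^{-2x})^{-1/2}$. Hence $G'(u)=u\,\chi^{*d}(\log(1/u))$.

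We have $1\le\chi(x)\le1+x^{-1/2}$. The convolution of $i$ copies of $x^{-1/2}$ and $d-i$ copies of $1$ is a multiple of $x^{d-1-i/2}$. Thus $G'(u)\ge cu\log^{d-1}(1/u)$ on $(0,1)$, and $G'(u)\le Cu\log^{d-1}(1/u)$ on $(0,1/2]$. Integration gives (a) and (b), since $\Omega^2\asymp2^l$ on $V_l$.

By (a), $G(xu)\le Cx^2G(u)$ for $x\ge1$ and $0<u\le1$. Also $\varrho(U>v)\ge\varrho_0\ge c$. The conditional expectation in (c) is therefore at most
$$
C\int_0^\infty e^{-x}G(v+x/\lambda_0)\,dx\le C\big(G(v)+G(m^{-1/2})\big).
$$
Applying (a) to the last term proves (c). $\square$

## 3. Arbitrary selection criteria

### 3.1. Main results

We use the notation (1.4).

**Theorem 3.1.** Let $0<\varepsilon\le1/2$. There is $c=c(d,\varepsilon)>0$ such that the following holds. Let $\mathcal J$ be a cube of side $n\ge s^4$, and let $\nu\le m\le cs\nu$. With probability at least $1-e^{-cR}$, neither $Q_m$ nor any set obtained from it by adding at most $cR$ points is $(s,\varepsilon)$-admissible.

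The added points may depend on $Q_m$. By the theorem, a rule that selects one of $K$ copies of $Q_m$ succeeds with probability at most $Ke^{-cR}$. A criterion with acceptance probability $p$ has conditional success probability at most $e^{-cR}/p$. For example, let $d=1$, $n\ge s^4$ and $m\ge\nu$. Then success with probability $1/2$ from $K$ candidates requires
$$
m\ge\frac{c\,s^2\log^2N}{\log N+\log K}.
$$

The following criterion nearly attains Theorem 3.1. Checking it only requires counting points.

**Definition 3.2.** Given $0<\eta<1$ and integers $0\le l_0\le\bar l$, put
$$
k_l=\begin{cases}(1-\eta)\,m\varrho_l,&0\le l\le l_0,\\[2pt] \lceil2^{3(l-l_0)/2}\,m\varrho_l\rceil,&l_0<l\le\bar l.\end{cases}
$$
A sample set *meets the quotas* if it has at least $k_l$ points in $V_l$ for every $l\le\bar l$.

**Theorem 3.3.** Let $\alpha>1$ and $0<\delta<1$. There is $C_*=C_*(d,\alpha,\delta)$ such that the following holds. Let $\mathcal J$ be any index set of size $N$, and let $C_*\nu\log^2(es)\le m\le s\nu$. Choose $\eta,l_0,\bar l$ as in (3.6) below. Then:

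(i) $Q_m$ meets the quotas with probability at least $\exp(-C_*\Lambda^2R)$.

(ii) Conditionally on this event, with probability at least $1-1/N$, the matrix $A$ has the restricted eigenvalue property of order $s$ with parameters $(\alpha,\delta)$.

(iii) One can add at most $C_*\Lambda^2R$ random points to an unconditioned $Q_m$, independently of it, so that the union is $(s,1/2)$-admissible with probability at least $1-2/N$.

The two theorems give (1.5), as well as the following corollary.

**Corollary 3.4.** Fix $0<\beta<1$ and $b\ge4$. Let $\mathcal J$ be a cube of side $n\in[s^4,s^b]$, and let $m=\lceil s^{2-\beta}\rceil$. Let $K$ be the least number of independent copies of $Q_m$ from which some rule selects an $(s,1/2)$-admissible set with probability at least $1/2$. Then $K=\exp(s^{\beta+o(1)})$ as $s\to\infty$.

*Proof.* Here $R=s^{\beta+o(1)}$ and $\Lambda=s^{o(1)}$. Theorem 3.1 gives $K\ge e^{cR}/2$. Conversely, draw $\lceil2\exp(C_*\Lambda^2R)\rceil$ sets and keep the first that meets the quotas. This succeeds with probability at least $(1-e^{-2})(1-1/N)$. $\square$

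### 3.2. Supporting lemmas

We first construct univariate packets with prescribed zeros. No separation of the zeros is assumed. This matters because Theorem 3.1 has to cover exponentially rare configurations.

**Lemma 3.5.** For $0<\eta<1$ there is $\kappa=\kappa(\eta)\ge1$ with the following property. Let $I\subset[0,\pi]$ be an interval of length $h>0$. Let $X\subset[0,\pi]\setminus I$ have at most $m$ points, where $m\ge1$. Let $D$ be an integer with
$$
D\ge\max\{\kappa,h^{-2}\},\qquad hD\ge\kappa\,m\log D.
$$
Then there is a polynomial $w$ of degree at most $D$ that vanishes at $\cos\xi$ for all $\xi\in X$ and satisfies the following. For every $j\ge D$, the Legendre coefficient vector $b$ of $wL_j$ is nonzero, is supported in $[j-D,j+D]$, and obeys
$$
\sum_{|i-j|>\kappa/h}|b_i|\le\eta\|b\|_1.
$$

*Proof.* In this proof $C$ denotes absolute constants, and $\kappa$ is taken large.

**Step 1: a bump.** Fix a smooth function $\phi_0\ge0$ supported in $[1/3,2/3]$, with maximum $1$. Let $\theta_0$ be the left endpoint of $I$, and put $\phi(\theta)=\phi_0((|\theta|-\theta_0)/h)$ on $[-\pi,\pi]$. Its Fourier coefficients are real and even, and $|\hat\phi_k|\le Ch(1+h|k|)^{-4}$. Thus, for $x\ge1$,
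$$
\sum_k|\hat\phi_k|\ge1,\qquad\sum_{|k|>x/h}|\hat\phi_k|\le Cx^{-3},\qquad\sum_k|k|^{5/2}|\hat\phi_k|\le Ch^{-5/2}. \tag{3.1}
$$
Let $\mathsf T_k$ and $\mathsf U_k$ be the Chebyshev polynomials of the first and second kind. Set $P=\sum_{|k|\le D/2}\hat\phi_k\mathsf T_{|k|}$. Since $hD\ge\sqrt D$, we have $|P(\cos\theta)-\phi(\theta)|\le CD^{-3/2}$.

**Step 2: the zeros.** Put $r=\lceil6\pi/h\rceil$ and $\ell=\lfloor hD/(24\pi m)\rfloor$. Define
$$
F(t)=\Big(\frac{\sin(rt/2)}{r\sin(t/2)}\Big)^{2\ell},\qquad H(\cos\theta)=\prod_{\xi\in X}\big(1-F(\theta-\xi)\big)\big(1-F(\theta+\xi)\big).
$$
The product is an even trigonometric polynomial. So $H$ is an algebraic polynomial of degree at most $2m(r-1)\ell\le D/2$. It vanishes at $\cos\xi$ for $\xi\in X$, and $0\le H\le1$ on $[-1,1]$.

If $\phi(\theta)\ne0$, then each $\theta\pm\xi$ has distance at least $h/3$ from $2\pi\mathbb Z$. Hence $F(\theta\pm\xi)\le4^{-\ell}$, and $1-H(\cos\theta)\le2m4^{-\ell}$.

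Let $w=PH$. For large $\kappa$ we have $m\le D$ and $\ell\ge3\log D$, so
$$
\|w-P\|_{L^\infty[-1,1]}\le CD^{-3/2}+2m4^{-\ell}\le CD^{-3/2}.
$$
By the three-term recurrence, the coefficients of $wL_j$ and $PL_j$ are supported in $[j-D,j+D]$. By Parseval's identity and the Cauchy–Schwarz inequality, the coefficient vector of $(w-P)L_j$ has $\ell_1$ norm at most $C/D$.

**Step 3: the coefficients of $PL_j$.** Multiplication by $y$ acts on Legendre coefficients as a symmetric tridiagonal operator $J$ with $\|J\|\le1$. Its diagonal vanishes, and its off-diagonal entries are $i/\sqrt{4i^2-1}=\frac12+O(i^{-2})$. Let $J_0$ be obtained by replacing these entries with $\frac12$. For $0\le k\le j/2$,
$$
u_k:=\mathsf T_k(J_0)e_j=\tfrac12(e_{j+k}+e_{j-k}),\qquad\|(J-J_0)u_k\|_2\le Cj^{-2}.
$$
The Chebyshev recurrence gives, for $1\le k\le j/2$,
$$
\mathsf T_k(J)e_j-u_k=\mathsf U_{k-1}(J)(J-J_0)u_0+2\sum_{i=1}^{k-1}\mathsf U_{k-1-i}(J)(J-J_0)u_i.
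$$
Since $\|\mathsf U_i(J)\|\le i+1$, this vector has $\ell_2$ norm at most $Ck^2j^{-2}$. It has at most $2k+1$ nonzero entries, so its $\ell_1$ norm is at most $Ck^{5/2}j^{-2}$. Combining this with (3.1) and Step 2 yields
$$
\Big\|b-\sum_{|k|\le D/2}\hat\phi_k\,e_{j+k}\Big\|_1\le Ch^{-5/2}D^{-2}+C/D\le CD^{-3/4}. \tag{3.2}
$$
By (3.1) and (3.2), for large $\kappa$ we have $\|b\|_1\ge1/2$ and
$$
\sum_{|i-j|>\kappa/h}|b_i|\le C\kappa^{-3}+C\kappa^{-3/4}\le\eta/2.\qquad\square
$$

The *angles* of a sample set are the points $\arccos y_i\in[0,\pi]^d$, taken coordinatewise. The next lemma shows that an admissible set has density at least of order $s\log N$ with respect to the Chebyshev measure.

**Lemma 3.6.** There are $\kappa_1$, $n_0$ and $0<c_1\le1$, depending only on $d$ and $\varepsilon$, with the following property. Let $\mathcal J$ be a cube of side $n\ge\max\{n_0,s^4\}$. Let $Q$ be an $(s,\varepsilon)$-admissible set of $m\le n^{4/5}/s$ points. Then every box $B=I_1\times\dots\times I_d\subset[0,\pi]^d$ of volume $|B|\ge\kappa_1/s$ contains at least $c_1\nu|B|$ angles of $Q$.

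*Proof.* Put $\eta=\varepsilon/(2d+1)$, take $\kappa$ from Lemma 3.5, and let $\kappa_1=2(2\kappa+\pi)^d$. We can cut $B$ into $\lfloor s|B|/\kappa_1\rfloor$ disjoint boxes of volume at least $\kappa_1/s$. It therefore suffices to show that the number $r$ of angles in $B$ is at least $c\log N$.

The side lengths of $B$ satisfy $h_k\ge|B|/\pi^{d-1}\ge1/s$. Let $D=\lfloor n^{5/6}\rfloor$. For large $n_0$, Lemma 3.5 applies to $I_k$, with $X$ the set of those $k$th coordinates of the angles that lie outside $I_k$. Call the resulting polynomial $w_k$.

For large $n_0$, the set $\mathcal J$ contains $M=\lfloor n/(2D+1)\rfloor^d\ge N^{1/7}$ disjoint cubes of side $2D+1$. For each of their centers $j$, consider
$$
\prod_{k=1}^dw_k(y_k)L_{j_k}(y_k).
$$
This function vanishes at every sample whose angle lies outside $B$. Normalize the coefficient vectors of these $M$ functions in $\ell_1$, and call them $b^1,\dots,b^M$. Their supports are disjoint. Each $b^i$ has mass at most $d\eta$ outside a set $S_i$ with
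$$
\#S_i\le\prod_k(2\kappa/h_k+1)\le(2\kappa+\pi)^d/|B|\le s/2.
$$

The linear map $\Phi x=A\sum_ix_ib^i$ on $\mathbb R^M$ has rank at most $r$. Give its range the quotient norm $\|u\|=\min\{\|x\|_1:\Phi x=u\}$. The $M$ vectors $\Phi e_i$ lie in the unit ball of this norm.

Suppose that $M>(1+2/\eta)^r$. By comparison of volumes, two of these vectors are within distance $\eta$. Thus $\Phi(e_i-e_{i'})=\Phi x$ for some $i\ne i'$ and some $x$ with $\|x\|_1\le\eta$. The vector $v=b^i-b^{i'}-\sum_kx_kb^k$ lies in $\ker A$ and satisfies
$$
\|v\|_1\ge2-\eta\ge1,\qquad\sigma_s(v)_1\le\|v_{(S_i\cup S_{i'})^c}\|_1\le(2d+1)\eta=\varepsilon.
$$
This contradicts admissibility. Hence $r\ge\log M/\log(1+2/\eta)\ge c\log N$. $\square$

For Theorem 3.3 we use [2, Theorem 1.1], which we state for real vectors with entries bounded by $1$. There are absolute constants $\tau_0,C',C''>0$ with the following property. Let $X_1,\dots,X_k$ be independent copies of a random vector $X\in[-1,1]^N$. Let $\mathcal T\subset\{f:\|f\|_1\le\sqrt\sigma\}$ and $0<\tau<\tau_0$, and assume
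$$
k\ge C'\tau^{-2}\sigma\log(eN)\log^2(\sigma/\tau).
$$
Then, with probability at least $1-2\exp(-\tau^2k/\sigma)$,
$$
\sup_{f\in\mathcal T}\Big|\frac1k\sum_{i=1}^k\langle X_i,f\rangle^2-\mathbb E\langle X,f\rangle^2\Big|\le C''\tau\Big(1+\sup_{f\in\mathcal T}\mathbb E\langle X,f\rangle^2\Big). \tag{3.3}
$$

**Lemma 3.7.** For $0<\eta<1$ there are $c_\eta,C_\eta>0$ such that the following holds. Let $X,X_1,\dots,X_k$ be as above, with $\sigma\ge3$ and $k\ge C_\eta\,\sigma\log^2\sigma\,\log N$. With probability at least $1-2e^{-c_\eta k/\sigma}$,
$$
\frac1k\sum_{i=1}^k\langle X_i,f\rangle^2\ge(1-\eta)\,\mathbb E\langle X,f\rangle^2-\eta\qquad\text{whenever }\|f\|_1^2\le\sigma. \tag{3.4}
$$

*Proof.* Apply (3.3) to $\mathcal T=\{f:\|f\|_1^2\le\sigma,\ \mathbb E\langle X,f\rangle^2\le1\}$, with $2C''\tau\le\eta$. This proves (3.4) on $\mathcal T$. If $\mathbb E\langle X,f\rangle^2>1$, use (3.3) for the vector $f/(\mathbb E\langle X,f\rangle^2)^{1/2}$, which lies in $\mathcal T$. $\square$

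### 3.3. Proof of Theorem 3.1

The hypothesis on $m$ forces $s\ge1/c$. By taking $c$ small, we may therefore assume that $n\ge n_0$ and
$$
2ms\le2d\,n^{3/4}\log n\le n^{4/5}.
$$
Thus Lemma 3.6 applies to all sets of at most $2m$ points.

Let $r$ be the integer with $2^{-r}\le c_1\nu/(2e^2m)<2^{1-r}$. Then $r\ge\log(em/\nu)$. Consider the disjoint boxes
$$
B_a=\prod_{k=1}^d[2^{-a_k-1},2^{-a_k}),\qquad a\in\mathbb N_0^d,\quad a_1+\dots+a_d=r,
$$
and let $W$ be their union. Each box has volume $2^{-r-d}$. This is at least $\kappa_1/s$, because $m\le cs\nu$ with $c$ small. By Lemma 3.6, an admissible set of at most $2m$ points has at least
$$
k:=c_1\nu|W|=c_1\nu\,2^{-r-d}\binom{r+d-1}{d-1}\ge c'R \tag{3.5}
$$
angles in $W$, where $c'=c'(d,\varepsilon)>0$. Since $|W|\le1$, we also have $k\le m$.

The angle of a uniform point has density $2^{-d}\prod_i\sin\theta_i$, which is at most $2^{-r}$ on $W$. The number $Y$ of angles of $Q_m$ in $W$ is therefore binomial, with mean at most $m2^{-r}|W|\le k/(2e^2)$. Chernoff's inequality gives
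$$
\mathbb P(Y\ge k/2)\le\big(2e\,\mathbb EY/k\big)^{k/2}\le e^{-k/2}.
$$
If $Y<k/2$, then adding at most $k/2$ points leaves fewer than $k$ angles in $W$. The resulting set is not admissible, and (3.5) completes the proof. $\square$

### 3.4. Proof of Theorem 3.3

We first choose a large constant $a=a(d,\alpha,\delta)\ge1$, and then choose $C_*$ large in terms of $a$. The constants $c,C$ below depend on neither. Define $\eta$ and the integers $l_0,\bar l$ by
$$
\eta=\frac\delta9,\qquad\frac{a\Lambda\nu}m\le2^{-l_0}<\frac{2a\Lambda\nu}m,\qquad\bar l=\max\Big\{l:(1+\alpha)^2s\int_{\{U\le2^{-l}\}}\Omega^2\,d\varrho>\eta\Big\}. \tag{3.6}
$$
In our range $1\le R/\log N\le Cs$, so $\Lambda\le C\log^2(es)$. Hence $l_0$ exceeds any prescribed constant when $C_*$ is large. Also $2^{-l_0}\ge a/s$. Lemma 2.3(b) then gives $l_0\le\bar l$ for large $a$, and $\bar l+1\le C\log(es)\le C\log N$.

**Step 1: the effective sparsity of a shell.** Put
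$$
\omega_l=2^{-|l-l_0|/2},\qquad\Theta_l^2=(4/\pi)^d\,2^{l+1},\qquad s_l=C_1s\,2^l\varrho_l/\omega_l.
$$
Then $\sum_l\omega_l<6$, and $\Omega\le\Theta_l$ on $V_l$. By Lemma 2.3(b) and the definition of $\bar l$, we can fix $C_1=C_1(d,\alpha,\delta)$ so that
$$
s_l\ge\max\{3,\ (1+\alpha)^2s\,\Theta_l^2\varrho_l/\omega_l\}\qquad(0\le l\le\bar l).
$$
The definitions of $k_l$ and $l_0$ give
$$
\frac{k_l}{s_l}\ge c\,\frac{m2^{-l_0}}s\,2^{(l_0-l)_+/2}\ge c\,a\Lambda\,2^{(l_0-l)_+/2}\log N. \tag{3.7}
$$
Lemma 2.3(b) gives $s_l\le C\,2^{3(l_0-l)_+/2}s_{l_0}$. Since $l_0+1\le C\log(em/\nu)$, it also gives $s_{l_0}\le Ca\Lambda R/\log N$. Consequently,
$$
\log^2s_l\le C\log^2(ea)\,\Lambda\,\big(1+(l_0-l)_+\big)^2.
$$
Comparing this with (3.7), we can fix $a$ so large that
$$
k_l\ge\max\{2,\ C_\eta s_l\log^2s_l\,\log N\}\quad(l\le\bar l),\qquad\sum_{l\le\bar l}\big(2e^{-c_\eta k_l/s_l}+e^{-\eta^2k_l/8}\big)\le\frac1N. \tag{3.8}
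$$

**Step 2: proof of (ii).** Condition on the shell containing each sample, and suppose that $V_l$ receives $m_l\ge k_l$ points for each $l\le\bar l$. These points are independent with law $\varrho(\cdot\,|V_l)$.

Write $\psi(y,z)=\sum_jz_jL_j(y)$, and consider unit vectors $z\in\mathcal C(s;\alpha)$. Apply Lemma 3.7 on each shell with
$$
X=(L_j(y)/\Theta_l)_{j\in\mathcal J},\qquad f=\Theta_l\sqrt{\varrho_l/\omega_l}\;z,\qquad\sigma=s_l.
$$
By (3.8), with probability at least $1-1/N$, all such $z$ and all $l\le\bar l$ satisfy
$$
\frac{\varrho_l}{m_l}\sum_{y_i\in V_l}\psi(y_i,z)^2\ge(1-\eta)\int_{V_l}\psi(y,z)^2\,d\varrho-\eta\omega_l.
$$
We have $\psi^2\le(1+\alpha)^2s\,\Omega^2$. Hence the shells with $l>\bar l$ contribute at most $\eta$ to $\int\psi^2d\varrho=1$. Moreover, $1/m\ge(1-\eta)\varrho_l/m_l$. Summing over $l\le\bar l$ yields
$$
\frac1m\sum_i\psi(y_i,z)^2\ge(1-\eta)\big((1-\eta)^2-6\eta\big)\ge1-\delta. \tag{3.9}
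$$

**Step 3: proof of (i).** For $1\le i\le\bar l-l_0$, we have $k_{l_0+i}\ge2$, so rounding up costs at most a factor $2$. By Lemma 2.3(b),
$$
k_{l_0+i}\le2\cdot2^{3i/2}m\varrho_{l_0+i}\le Cm\varrho_{l_0}2^{-i/2}(1+i)^{d-1}.
$$
Therefore
$$
k:=\sum_{l_0<l\le\bar l}k_l\le Cm\varrho_{l_0},\qquad m\varrho_{l_0}\le Ca^2\Lambda^2R. \tag{3.10}
$$
For large $C_*$, we have $k\le\eta m/2$ and $G(2^{-l_0-1})\le C\varrho_{l_0}\le1/2$.

Let $E$ be the event that each shell with $l_0<l\le\bar l$ receives exactly $k_l$ points, and that all other points lie in $V_0\cup\dots\cup V_{l_0}$. Using $m!/(m-k)!\ge(m/2)^k$ and $k_l!\le k_l^{k_l}$, we get
$$
\begin{aligned}
\mathbb P(E)&\ge\big(1-G(2^{-l_0-1})\big)^m\prod_{l_0<l\le\bar l}\Big(\frac{m\varrho_l}{2k_l}\Big)^{k_l}\\
&\ge\exp\Big(-Cm\varrho_{l_0}-\sum_{i=1}^{\bar l-l_0}k_{l_0+i}\log(4\cdot2^{3i/2})\Big)\ge e^{-Cm\varrho_{l_0}}.
\end{aligned}
$$
Given $E$, the count in a shell with $l\le l_0$ is binomial with mean at least $(1-\eta/2)m\varrho_l$. By Chernoff's inequality, it falls below $k_l$ with probability at most $e^{-\eta^2k_l/8}$. By (3.8), all quotas are met with conditional probability at least $1/2$. Now (i) follows from (3.10) and $R\ge\log2$.

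**Step 4: proof of (iii).** For each $l_0<l\le\bar l$, add $k_l$ independent points with law $\varrho(\cdot\,|V_l)$. Their total number is bounded by (3.10). By the same Chernoff bound, $Q_m$ meets the quotas with $l\le l_0$ with probability at least $1-1/N$. Step 2 then applies to the union, with the sum in (3.9) running over all its points. Thus, with probability at least $1-2/N$, no nonzero vector of $\mathcal C(s;\alpha)$ lies in the kernel. $\square$

## 4. The test value criterion

### 4.1. Main results

The definitions of preferable sets in [13], including the percentile rule, have the form $T(Q)\le t$ up to null sets. We allow any $\gamma_0\in(0,1)$ in (1.3), and any threshold $t$ with
$$
p:=\mathbb P\big(T(Q_m)\le t\big)>0.
$$
The thresholds in [13] satisfy $p\ge1-\gamma_0$.

Call a measurable property of sample sets *increasing* if it is preserved when points are added. Admissibility is increasing. So is the property that a given $\mathbf c$ is the unique solution of (1.1), because new points shrink the feasible set while keeping $\mathbf c$ in it.

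**Theorem 4.1.** There is $C=C(d)$ such that the following holds. Let $m\ge2$ and $q=\log(e/p)$, and assume
$$
\Gamma:=Cq\,(q+\log^{d-1}m)\le m.
$$
Then one can construct an i.i.d. uniform sequence $y_1,y_2,\dots$, a random integer $\tau\ge m$, and a set $Q\subset\{y_1,\dots,y_\tau\}$, such that $Q$ has the law of $Q_m$ conditioned on $T(Q_m)\le t$, and
$$
\mathbb E\tau\le m+\Gamma.
$$
Consequently, for every increasing property $\mathcal P$ and every integer $k\ge1$,
$$
\mathbb P\big(Q_m\text{ has }\mathcal P\ \big|\ T(Q_m)\le t\big)\le\mathbb P\big(Q_{m+k}\text{ has }\mathcal P\big)+\Gamma/k. \tag{4.1}
$$

The theorem makes no assumption on $\mathcal J$ or $s$. By averaging, (4.1) also applies to the recovery of a random vector drawn independently of the samples, as in the experiments of [13]. For $d=1$ and fixed $p$, the quantity $\Gamma$ does not grow with $m$.

**Theorem 4.2.** Let $0<\varepsilon\le1/2$. There is $C=C(d,\varepsilon)$ such that the following holds. Let $s\ge C$, let $\mathcal J$ be a cube of side $n\ge s^4$, and let $2\le m\le n^{4/5}/s$. If
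$$
\log\frac1p>C\Big(\frac m{s^2}+\log m\Big)\log^{d-1}m,
$$
then no set $Q$ of $m$ points with $T(Q)\le t$ is $(s,\varepsilon)$-admissible.

To compare the two criteria, fix $0<\xi<\beta<1$. Let $n\ge s^5$ be polynomial in $s$, let $p=\exp(-s^\beta)$, and let $s$ be large.

- At $m=\lceil s^{2-\beta+\xi}\rceil$, the quotas accept with probability at least $p$. An accepted set gives uniform recovery with probability at least $1-1/N$.
- Without screening, $m=s^{2+o(1)}$ samples suffice by [13].
- For all $2\le m\le s^{2+\beta-\xi}$, every set in the lowest $p$-quantile of the test value fails to give uniform recovery.

The conditional guarantees of [13] contain a term of order $s^2\log(1/(1-\gamma_0))$, up to logarithmic factors. The last comparison shows that this term cannot be dropped for the percentile rule.

### 4.2. Supporting lemmas

Keep the function $Z$ of (1.3) fixed. It has the form $Z=\zeta(U)$, where
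$$
\zeta(u)=(4/\pi)^{d/2}u^{-1/2}e^{-\lambda u},\qquad\lambda=\tfrac12(\pi/4)^d\sqrt{m/\gamma_0}\ge\lambda_0.
$$
In particular,
$$
-\zeta'(u)\ge\frac{\zeta(u)}{2u},\qquad\zeta(u)\le\zeta(v)\,e^{-\lambda_0(u-v)}\quad\text{for }u\ge v. \tag{4.2}
$$
Let $F_k$ be the distribution function of a sum of $k$ independent copies of $Z(y)$, with $F_0=\mathbf 1_{[0,\infty)}$. Then $F_{k+1}\le F_k$ and $F_m(t)=p$.

**Lemma 4.3.** There is a construction of $y_1,y_2,\dots$, $\tau$ and $Q\subset\{y_1,\dots,y_\tau\}$, with the laws required in Theorem 4.1, such that $\mathbb E\tau\le mF_{m-1}(t)/p$.

*Proof.* Examine $y_1,y_2,\dots$ in order. Suppose that $i-1$ points have been accepted and that their $Z$-values sum to $S_{i-1}$. Accept the next point $y$ with probability
$$
\frac{F_{m-i}(t-S_{i-1}-Z(y))}{F_{m-i}(t-S_{i-1})}\le1.
$$
Let $\tau$ be the time of the $m$th acceptance, and let $Q$ be the set of accepted points.

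At stage $i$, each trial succeeds with probability
$$
a_i=F_{m-i+1}(t-S_{i-1})/F_{m-i}(t-S_{i-1}).
$$
The accepted point has density $F_{m-i}(t-S_i)/F_{m-i+1}(t-S_{i-1})$ with respect to $\varrho$. By induction, the denominators are almost surely positive.

These densities telescope, so the first $i$ accepted points have joint density $F_{m-i}(t-S_i)/p$. For $i=m$, this is the required conditional law.

Stage $i$ takes $\mathbb E(1/a_i)$ trials on average. Integrate $1/a_i$ against the joint density of the first $i-1$ accepted points. This gives
$$
\mathbb E(1/a_i)\le\frac1p\int F_{m-i}(t-S_{i-1})\,d\varrho^{\otimes(i-1)}=\frac{F_{m-1}(t)}p.
$$
Summing over $i$ proves the lemma. $\square$

**Lemma 4.4.** For $m\ge2$ and $q=\log(e/p)$,
$$
m\big(F_{m-1}(t)-F_m(t)\big)\le Cq\,(q+\log^{d-1}m)\,F_{m-1}(t).
$$

*Proof.* Write $U_i=U(y_i)$, $Z_i=Z(y_i)$ and $T=T(Q_m)$. Call an index $i$ *pivotal* if $T-Z_i\le t<T$, and let $\Pi$ count the pivotal indices. The left side of the lemma equals $\mathbb E\Pi$.

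Put $v=\min_{i<m}U_i$ and $T'=T-Z_m$. By symmetry,
$$
\mathbb E\Pi=m\,\mathbb E\big[\Pi\,\mathbf 1_{\{U_m<v\}}\big].
$$
On $\{U_m<v\}$, the term $Z_m$ is the largest. So $\Pi\ge1$ implies $T'\le t$ on this event.

Condition on $y_1,\dots,y_{m-1}$, and suppose first that $v\le1/2$. The index $m$ contributes at most $\mathbb P(U_m<v)=G(v)$ to the conditional expectation. By Lemma 2.3(a) and (4.2), the law of $Z_m$ restricted to $\{U_m<v\}$ has density at most
$$
\sup_{u<v}\frac{G'(u)}{|\zeta'(u)|}\le\frac{CG(v)}{\zeta(v)}.
$$
An index $i<m$ is pivotal only when $Z_m\in(t-T',\,t-T'+Z_i]$. It therefore contributes at most
$$
CG(v)Z_i/\zeta(v)\le CG(v)\,e^{-\lambda_0(U_i-v)}.
$$
When $v>1/2$, we use $\Pi\le m$. Put $\Sigma=\sum_{i<m}e^{-\lambda_0(U_i-v)}$, and note that $\Sigma\ge1$. We obtain
$$
\mathbb E\Pi\le\mathbb E\big[Y\,\mathbf 1_{\{T'\le t\}}\big],\qquad Y=CmG(v)\,\Sigma\,\mathbf 1_{\{v\le1/2\}}+m^2\,\mathbf 1_{\{v>1/2\}}. \tag{4.3}
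$$

We now bound the moments of $Y$. First,
$$
\mathbb P(mG(v)>x)=(1-x/m)_+^{m-1}\le e^{-x/2},
$$
so $\|mG(v)\|_{L^{2q}}\le Cq$.

Next, condition on a value $v\le1/2$. Then $\Sigma-1$ is a sum of $m-2$ independent variables with values in $[0,1]$. By Lemma 2.3(c), its mean $\mu$ is at most $C(mG(v)+\log^{d-1}m)$. Also $\mathbb E[e^{\Sigma-1}\,|\,v]\le e^{2\mu}$, so $\mathbb P(\Sigma-1>2\mu+x\,|\,v)\le e^{-x}$. It follows that
$$
\|\Sigma\,\mathbf 1_{\{v\le1/2\}}\|_{L^{2q}}\le C(q+\log^{d-1}m).
$$

Finally, $m^2\,\mathbb P(v>1/2)^{1/q}\le m^2e^{-cm/q}\le Cq^2$. By the Cauchy–Schwarz inequality, these estimates give $\|Y\|_{L^q}\le Cq(q+\log^{d-1}m)$.

We have $\mathbb P(T'\le t)=F_{m-1}(t)\ge p$ and $p^{-1/q}\le e$. Hölder's inequality in (4.3) now yields
$$
\mathbb E\Pi\le F_{m-1}(t)^{1-1/q}\,\|Y\|_{L^q}\le e\,F_{m-1}(t)\,\|Y\|_{L^q}.\qquad\square
$$

### 4.3. Proof of Theorem 4.1

Take the constant in $\Gamma$ to be twice that of Lemma 4.4. Then
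$$
m\big(F_{m-1}(t)-p\big)\le\tfrac12\,\Gamma\,F_{m-1}(t).
$$
Since $\Gamma\le m$, this implies $F_{m-1}(t)\le2p$. By Lemma 4.3,
$$
\mathbb E\tau-m\le m\big(F_{m-1}(t)-p\big)/p\le\Gamma.
$$
If $Q$ has $\mathcal P$ and $\tau\le m+k$, then $\{y_1,\dots,y_{m+k}\}$ has $\mathcal P$. Markov's inequality for $\tau-m$ gives (4.1). $\square$

### 4.4. Proof of Theorem 4.2

Suppose that some admissible $Q$ has $T(Q)\le t$. We derive a lower bound on $p$. First, $m\ge s$, since otherwise $\ker A$ would contain a nonzero $s$-sparse vector.

For large $s$, Lemma 3.6 shows that the box $[0,\kappa_1/s]\times[0,\pi]^{d-1}$ contains an angle of $Q$. The corresponding point has $U\le\kappa_1/s$, so $t\ge\zeta(\kappa_1/s)$. Put
$$
u=\frac{\kappa_1}s+a\sqrt{\frac{\log m}m},
$$
where $a=a(d)\ge1$ is chosen below. Then $t\ge\zeta(u)$, and $u\le1/4$ when $s$ is large. We also have $\log m\le mu^2$, and Lemma 2.3(a) gives $G(2u)\le Cu^2\log^{d-1}m$.

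Let $E$ be the event that all points of $Q_m$ satisfy $U>2u$. By (4.2) and Lemma 2.3(c),
$$
\mathbb E[T(Q_m)\,|\,E]\le C\zeta(u)\,e^{-\lambda_0u}\big(mG(2u)+\log^{d-1}m\big)\le Ct\,e^{-c\sqrt m\,u}(\sqrt m\,u)^{2d}.
$$
Here $c$ and $C$ depend only on $d$, and $\sqrt m\,u\ge a$. So we can choose $a$ to make the right side at most $t/2$. Markov's inequality and $G(2u)\le1-\varrho_0$ then give
$$
p\ge\tfrac12\big(1-G(2u)\big)^m\ge\tfrac12\exp\big(-Cmu^2\log^{d-1}m\big).
$$
Since $mu^2\le C(m/s^2+\log m)$, this contradicts the hypothesis on $p$ when the constant in the theorem is large. $\square$

## 5. Concluding remarks

On large cubes of indices, uniform recovery requires a density of order $s\log N$ with respect to the Chebyshev measure. Below the quadratic threshold, uniform samples fall short of this density near the boundary by at least $cR$ points. Up to the factor $\Lambda^2$, this deficit determines both the logarithm of the number of candidates needed for selection and the number of points needed for repair. Adding points is therefore far cheaper than screening. A small test value favors sets with fewer points near the boundary, so it cannot make up the deficit.

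The results have three limitations.

- The exponents in (1.5) differ by the factor $\Lambda^2\le C\log^4(es)$, and we do not determine the exact order.
- Theorems 3.1 and 4.2 require a cube of side at least $s^4$. All constants may depend on $d$.
- The recovery statements drawn from Theorem 4.1 concern exact solutions of (1.1). They leave open whether removing rows of large norm helps an iterative solver, and they do not quantify the gain at the sample sizes tested in [13].

## References

[1] B. Adcock, R. B. Platte, A. Shadrin, *Optimal sampling rates for approximating analytic functions from pointwise samples*, IMA J. Numer. Anal. 39 (2019); arXiv:1610.04769.

[2] S. Brugiapaglia, S. Dirksen, H. C. Jung, H. Rauhut, *Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs*, Appl. Comput. Harmon. Anal. 53 (2021); arXiv:2005.06994.

[3] W. Burstein, A. Iosevich, B. Krause, *Fourier ratio and restricted isometry via entropic descent*, arXiv:2609.22568 (2026).

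[4] A. Cohen, M. A. Davenport, D. Leviatan, *On the stability and accuracy of least squares approximations*, Found. Comput. Math. 13 (2013).

[5] D. Coppersmith, T. J. Rivlin, *The growth of polynomials bounded at equally spaced points*, SIAM J. Math. Anal. 23 (1992).

[6] S. Foucart, H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[7] S. Foucart, A. Pajor, H. Rauhut, T. Ullrich, *The Gelfand widths of $\ell_p$-balls for $0<p\le1$*, J. Complexity 26 (2010).

[8] C. Haberstich, A. Nouy, G. Perrin, *Boosted optimal weighted least-squares*, Math. Comp. 91 (2022); arXiv:1912.07075.

[9] H. J. Landau, *Necessary density conditions for sampling and interpolation of certain entire functions*, Acta Math. 117 (1967).

[10] V. A. Antonov, K. V. Holshevnikov, *An estimate of the remainder in the expansion of the generating function for the Legendre polynomials*, Vestnik Leningrad Univ. Math. 13 (1981). (Source of the bound (1.2), as cited in [13].)

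[11] R. B. Platte, L. N. Trefethen, A. B. J. Kuijlaars, *Impossibility of fast stable approximation of analytic functions from equispaced samples*, SIAM Rev. 53 (2011).

[12] H. Rauhut, R. Ward, *Sparse Legendre expansions via $\ell_1$-minimization*, J. Approx. Theory 164 (2012); arXiv:1003.0251.

[13] H. Tran, C. Webster, *Analysis of sparse recovery for Legendre expansions using envelope bound*, Numer. Methods Partial Differential Equations 38 (2022), 2163–2198; arXiv:1810.02926.
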